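\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Global convergence of the approximated gradient descent scheme in consensus-based optimization above a critical step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study why a forward-difference gradient step with geometrically decaying step size can improve the global search of consensus-based optimization (CBO). For objectives formed by a smooth envelope and a nonsmooth periodic ripple, we show that the gradient step carries out this search by itself, without noise, once the initial step size reaches an explicit critical value $\alpha_*$. First, for a class of nonseparable objectives with exponentially many local minimizers, we prove that the algorithm finds the global minimizer in $\mathcal{O}(\log d)$ iterations with high probability, even if the initial distribution gives no mass to its basin. One particle suffices, and then only the starting point is random. Second, for a general nonconvex envelope with small Hessian, we prove that the iteration reaches a point where the envelope is stationary up to the resolution of one period, in time polynomial in $d$. Third, we show that $\alpha_*$ is sharp up to the size of this Hessian, and that the method without the gradient step fails in high dimension for any number of particles. The analysis rests on dimension-free estimates for the chaotic gradient map and uses neither a mean-field limit nor an ergodicity assumption.
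\end{abstract}

\section{Introduction}\label{sec1}

Minimizing a function with exponentially many local minimizers is intractable in the worst case, so one wants to know which algorithms exploit which structure. Consensus-based optimization (CBO), introduced by Pinnau et al.\ \cite{Pinnau} and given componentwise noise in \cite{Carrillo}, is a particle method for which this question can be studied rigorously. Convergence results are available through the mean-field limit \cite{Fornasier,Riedl} and directly for finitely many particles \cite{Ha,Byeon}. For general objectives they do not avoid the curse of dimensionality. Bonandin et al.\ \cite{Bonandin} recently avoided it for additively separable objectives whose minimizer lies in the support of the initial distribution; see also \cite{Fiedler}.

Wei, Wu and Bian \cite{Wei} add a forward-difference gradient step to the common-noise scheme of Ha et al.\ \cite{Ha}. They call the resulting method ESCBO, and the original one vanilla-CBO. Their experiments use weak consensus parameters and the step sizes $\alpha_k=0.99^k$. With all particles started in $[2,6]^2$, away from the global minimizer, vanilla-CBO never succeeds, while ESCBO succeeds in $62\%$ to $100\%$ of the runs on each of seven benchmarks. This is surprising, because a gradient step is expected to pull each particle into the nearest local minimizer. The theory in \cite{Wei} does not account for it. There the gradient step enters as an error term, the error estimate concerns only the essential infimum of the limiting objective value, and the complexity bound assumes that some particle is close to the minimizer.

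In this paper, we identify a mechanism by which this step performs a global search. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ f(x)=F(x)+\sum_{l=1}^d\varphi(x_l),
\end{equation}
where the \emph{envelope} $F$ is smooth but need not be separable or convex, and the \emph{ripple} $\varphi$ is even and $1$-periodic. Examples are $\varphi(t)=|\sin\pi t|$ and the concave integrality penalty $\varphi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. For both, every $z\in\Z^d$ with $\|\nabla F(z)\|_\infty<1$ is a strict local minimizer of $f$.

The mechanism is as follows. For large steps every local minimizer is unstable, and the iterates move chaotically. There is a step size $\alpha_*$ at which the longest jump inside a well of $\varphi$ just reaches its rim. Slightly below $\alpha_*$, a coordinate can cross the rim only with help from the slope of $F$, so it moves from well to well downhill. A slowly decaying step size that starts above $\alpha_*$ spends many iterations in this range without being tuned to it.

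Searching by transient chaos is an old heuristic \cite{ChenAihara,Zhou}, and its relation to crises of attractors \cite{Grebogi} was studied numerically in \cite{Tokuda}. In one dimension, $\alpha_*$ is the onset of deterministic diffusion \cite{Geisel}, and rare transitions near such a parameter are analyzed in \cite{Dolgopyat}. The closest work in optimization is that of Kong and Tao \cite{Kong}, who relate large-step gradient descent on multiscale objectives to a Gibbs distribution as the period tends to zero at fixed step size. They assume that invariant densities exist, and they give no convergence rate for the deterministic iteration. Mohtashami et al.\ \cite{Mohtashami} prove escape from a sharp local minimizer in an otherwise one-point strongly convex landscape. Ozgul et al.\ \cite{Ozgul} obtain polynomial complexity for stochastic gradient descent with decaying steps on certain separable objectives, where the exploration comes from gradient noise. To our knowledge, no earlier result gives polynomial complexity for noise-free gradient descent on landscapes such as \eqref{problem}.

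\textbf{Contributions.} We prove the following results.
\begin{itemize}
\item If $F$ has a single funnel in the sense of Assumption \ref{ass-funnel}, then ESCBO with $\alpha_k=\alpha_0q^k$, $\alpha_0\ge\alpha_*$, and weak consensus parameters locates the global minimizer with probability at least $1-p$ in $\mathcal{O}(\log(Nd/p))$ iterations (Theorem \ref{th-global}). The number $N$ of particles may be one, and the minimizer may lie outside the support of the initial distribution.
\item For a general envelope whose Hessian is bounded by a small number $H$, the gradient step alone reaches a point with $\|\nabla F\|_\infty=\mathcal{O}(H)$ in polynomial time (Theorem \ref{th-general}). This is the best order that points of $\Z^d$ can achieve in general. Neither the admissible size of $H$ nor the implied constant depends on $d$.
\item With steps below $\alpha_*-C\vartheta$, where $\vartheta\ge4H$ is small, an iterate that starts at a point with $\|\nabla F\|_\infty\le\vartheta/2$ stays near it forever (Proposition \ref{pr-small}). Vanilla-CBO started in $[2,6]^d$ fails with probability tending to one as $d\to\infty$, whatever the number of particles (Proposition \ref{pr-vanilla}).
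\end{itemize}

These results do not cover the exact setting of the experiments in \cite{Wei}. Our smallness condition on the consensus parameters is much stronger than the values used there, and smooth ripples such as the cosine are excluded. For such ripples Theorem \ref{th-general} is false; see Remark \ref{re-smooth}.

Section \ref{sec2} collects the tools, and Section \ref{sec3} states the algorithm and the standing assumptions. Section \ref{sec4} proves that the iterates escape from a well at a rate independent of the dimension. Sections \ref{sec5} and \ref{sec6} contain the two convergence theorems, and Section \ref{sec7} contains the negative results.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and supremum norms, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. The vectors $e_l$ form the standard basis, $\one$ is the vector of ones, $\odot$ is the componentwise product, and $[N]=\{1,\dots,N\}$. A \emph{box} is a product of intervals, and $1_Q$ is the indicator of $Q$. We denote by $\lfloor y\rceil$ a lattice point nearest to $y$. The positive constants $c$ and $C$ may change from line to line and never depend on the dimension.

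\subsection{Functions of bounded variation}
For $u\in L^1(\R^D)$, set
\[
V_j(u)=\sup\Big\{\int u\,\partial_j\chi:\ \chi\in C_c^1(\R^D),\ |\chi|\le1\Big\},\qquad V(u)=\max_{j\in[D]}V_j(u).
\]
By the slicing theorem \cite[Section 3.11]{AFP}, $V_j(u)$ is the integral, over all lines parallel to $e_j$, of the essential variation $\Var$ of $u$ on the line. This gives two facts:
\begin{align}
\Big|\int u\,\partial_j\chi\Big|&\le V_j(u)&&\text{for every Lipschitz $\chi$ with $|\chi|\le1$},\label{parts}\\
V_j(h1_Q)&\le V_j(h)&&\text{for every $h\ge0$ and every box $Q$}.\label{restrict}
\end{align}
The first is integration by parts on each line. The second holds because an integrable function of bounded variation on a line tends to zero at both ends. For $h\ge0$ on a bounded open interval $I$, let $h(\partial I)$ be the sum of its one-sided limits at the two endpoints. Then
\begin{equation}\label{trace}
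h(\partial I)\le\Var_Ih+2\operatorname*{ess\,inf}_Ih\le\Var_Ih+\frac2{|I|}\int_Ih.
\end{equation}

Fix $\omega\in(0,\frac12)$. The points of $\pm\omega+\Z$ cut $\R$ into \emph{inner} intervals $n+(-\omega,\omega)$ and \emph{outer} intervals $n+(\omega,1-\omega)$. A product of $D$ such intervals is called a \emph{cell}. The factor $p_1+p_2$ in the next lemma is of the harmonic-average type found in \cite{Eslami}.

\begin{lemma}\label{le-product}
Let $w$ be $C^1$ up to the endpoints on each of these intervals, with $|w|\le p_1$ on the inner ones and $|w|\le p_2$ on the outer ones. Then every integrable $h\ge0$ of bounded variation on $\R$ satisfies
\[
\Var(hw)\le(p_1+p_2)\Big(\Var h+C\int h\Big)+\int h|w'|,
\]
where $C$ depends only on $\omega$.
\end{lemma}
\begin{proof}
Writing $p_I$ for the bound on $I$, we have
\[
\Var(hw)\le\sum_Ip_I\Var_Ih+\sum_Ip_Ih(\partial I)+\int h|w'|.
\]
At a cut point with one-sided limits $h_1$ and $h_2$,
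\[
p_1h_1+p_2h_2\le p_2h_1+p_1h_2+(p_1+p_2)|h_1-h_2|.
\]
Thus we may exchange $p_1$ and $p_2$ in the second sum, at the cost of $p_1+p_2$ times the jumps of $h$ at the cut points. Now apply \eqref{trace}.
\end{proof}

\subsection{Gradient estimation}
For $\sigma\in(0,\frac12]$, the forward-difference estimator is $g_l(x)=(f(x+\sigma e_l)-f(x))/\sigma$. If $f$ is differentiable, we also allow $\sigma=0$, meaning $g=\nabla f$. We always use the shifted variable
\[
y=x+\tfrac\sigma2\one.
\]
For \eqref{problem}, we then have $g_l(x)=\psi(y_l)+b^F_l(y)$, where
\begin{equation}\label{split}
\psi(t)=\frac{\varphi(t+\sigma/2)-\varphi(t-\sigma/2)}{\sigma},\qquad b^F_l(y)=\int_0^1\partial_lF(x+s\sigma e_l)\,\mathrm{d}s,
\end{equation}
with $\psi=\varphi'$ if $\sigma=0$. Note that $b^F_l(y)$ averages $\partial_lF$ over points within $\ell^\infty$ distance $\sigma/2\le\frac14$ of $y$. For $F(x)=\frac\mu2\|x\|^2$, it equals $\mu y_l$.

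\section{The ESCBO algorithm with geometrically decaying steps}\label{sec3}

Algorithm \ref{alg} is the method of \cite{Wei}, with the form of step size used in its comparisons with vanilla-CBO. We call $T=1/(1-q)$ the \emph{cooling time}.

\begin{algorithm}[ht]
\caption{ESCBO \cite{Wei} with $\alpha_k=\alpha_0q^k$}\label{alg}
\begin{algorithmic}[1]
\Require points $x^{i,0}$ for $i\in[N]$; parameters $\beta,\lambda,\delta\ge0$, $\sigma$, $\alpha_0>0$ and $q\in[\frac12,1)$.
\For{$k=0,1,2,\dots$}
\State Set $\bar x^{\star,k}=\sum_ix^{i,k}\mathrm{e}^{-\beta f(x^{i,k})}\big/\sum_i\mathrm{e}^{-\beta f(x^{i,k})}$.
\State Draw $\eta^k\sim\mathcal{N}(0,\delta^2I_d)$, independently of the past.
\State Set $x^{i,k+1}=x^{i,k}-(\lambda\one+\eta^k)\odot(x^{i,k}-\bar x^{\star,k})-\alpha_kg(x^{i,k})$ for $i\in[N]$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $N=1$, the algorithm is the deterministic iteration
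\begin{equation}\label{gd}
x^{k+1}=x^k-\alpha_kg(x^k).
\end{equation}
Since $1/T\le\log(1/q)\le2/T$, any interval $[a,a']\subset(0,\alpha_0]$ contains $\alpha_k$ for at least $\frac T2\log(a'/a)-1$ consecutive indices $k$.

\begin{assumption}\label{ass-ripple}
The ripple $\varphi$ is continuous, even, $1$-periodic and nonnegative, with $\varphi(0)=0$. The function $\psi$ in \eqref{split} is continuous. There are $\omega\in(0,\frac12)$ and $\gamma_1,\gamma_2>0$ such that $\psi$ and $\varphi(\cdot-\sigma/2)$ are $C^2$ on each of $[-\omega,\omega]$ and $[\omega,1-\omega]$, with $\psi'\ge\gamma_1$ on the first interval and $\psi'\le-\gamma_2$ on the second. Moreover, with
\begin{equation}\label{critical}
M=\psi(\omega),\qquad\alpha_*=\frac{1/2+\omega}{M},
\end{equation}
it holds that $(\alpha_*\gamma_1-2)\,\alpha_*\gamma_2>1$.
\end{assumption}

Under this assumption $\psi$ is odd and $1$-periodic, $\psi(0)=\psi(\frac12)=0$, and $|\psi|\le M$. A step of size $\alpha_*$ along $-\psi$ sends $\omega$ exactly to $-\frac12$.

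\begin{remark}\label{re-examples}
Assumption \ref{ass-ripple} holds in the following cases.
\begin{itemize}
\item[$(i)$] Let $\varphi(t)=\{t\}(1-\{t\})$ and $\sigma\in(0,\frac12]$. Then $\psi$ is piecewise affine, with $\omega=\sigma/2$, $M=1-\sigma$, $\gamma_1=2(1-\sigma)/\sigma$ and $\gamma_2=2$. Hence $\alpha_*=\frac{1+\sigma}{2(1-\sigma)}$ and $(\alpha_*\gamma_1-2)\alpha_*\gamma_2=1+1/\sigma$.
\item[$(ii)$] Let $\varphi(t)=|\sin\pi t|$ and $\sigma\in(0,\frac14]$. Put $u=\pi\sigma/2$ and $s=\pi(1+\sigma)/2$. Then $\omega=\sigma/2$, and $\sigma\psi(t)$ equals $2\cos u\sin\pi t$ on the first interval and $2\sin u\cos\pi t$ on the second. We may take $\alpha_*\gamma_1=s\cot u$ and $\alpha_*\gamma_2=s\tan u$, and $s(s-2\tan u)>1$.
\item[$(iii)$] Let $\sigma=0$, and let $\varphi'$ be the triangle wave with slopes $\pm1$. Then $\omega=M=\frac14$ and $\alpha_*=3$. Here $\nabla f$ is Lipschitz, and \eqref{gd} is ordinary gradient descent.
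\end{itemize}
\end{remark}

\begin{assumption}\label{ass-envelope}
The envelope $F$ is $C^3$, $F_*=\inf F$ is finite, and
\[
H(F):=\max_l\sum_j\|\partial_l\partial_jF\|_\infty<\infty,\qquad\max_l\sum_{j,m}\|\partial_l\partial_j\partial_mF\|_\infty\le1.
\]
\end{assumption}

\begin{assumption}\label{ass-initial}
The initial points are independent, with a common density $\rho$ satisfying $V(\rho)\le V_0$, where $V_0\ge1$.
\end{assumption}

The uniform density on a cube of side $s$ has $V(\rho)=2/s$ in every dimension. Assumption \ref{ass-ripple} is in force for the rest of the paper, except in Proposition \ref{pr-vanilla} and Remark \ref{re-smooth}.

\section{Escape analysis}\label{sec4}

In this section, we show that a coordinate leaves a well at an exponential rate once the well has an exit, however small. Fix $\mu\in[0,\gamma_2)$, $\alpha_-\in(2/\gamma_1,\alpha_*)$ and $\theta<1$ with
\begin{equation}\label{theta}
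p_1+p_2\le\theta,\qquad p_1=\frac1{\alpha_-\gamma_1-1},\quad p_2=\frac1{1+\alpha_-(\gamma_2-\mu)}.
\end{equation}
Such a $\theta$ exists exactly when $(\alpha_-\gamma_1-2)\alpha_-(\gamma_2-\mu)>1$. By Assumption \ref{ass-ripple}, this holds if $\mu$ is small and $\alpha_-$ is close to $\alpha_*$. Put $\theta_1=(1+\theta)/2$. The constants in this section depend only on $\varphi$, $\sigma$, $\alpha_-$ and $\theta$.

For $\alpha\ge\alpha_-$, the function
\[
v_\alpha(t)=t-\alpha(\psi(t)+\mu t)
\]
satisfies $v_\alpha'\le-1/p_1$ on inner intervals and $v_\alpha'\ge1/p_2$ on outer intervals.

\begin{definition}\label{def-map}
A map $G:\R^D\to\R^D$ is an \emph{$H$-map with step $\alpha\ge\alpha_-$} if $G_l(y)=v_\alpha(y_l)-\alpha b_l(y)$, where $b$ is continuous, is $C^2$ on the closure of each cell, and satisfies, for every $l$,
\begin{equation}\label{sums}
\sum_j\|\partial_jb_l\|_\infty\le H,\qquad\sum_j\|\partial_lb_j\|_\infty\le H,\qquad\sum_{j,m}\|\partial_l\partial_jb_m\|_\infty\le2.
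\end{equation}
\end{definition}

\subsection{Regularity of the law of the iterates}
The first estimate is a Lasota--Yorke inequality \cite{Lasota}. Measuring variation by a maximum over coordinates, so that the dimension drops out, is a device from the theory of coupled map lattices \cite{Keller}.

\begin{lemma}\label{le-LY}
There are $H_1\in(0,1]$ and $C_0\ge1$ with the following property. If $G$ is an $H_1$-map and $h\ge0$ is integrable, then the image of $h\,\mathrm{d}y$ under $G$ has a density $\mathcal{L}h$, and
\[
V(\mathcal{L}h)\le\theta_1V(h)+(1-\theta_1)C_0\|h\|_1.
\]
\end{lemma}
\begin{proof}
On each cell, the Jacobian is $\mathrm{D}G=E-\alpha\,\mathrm{D}b$, where $E=\operatorname{diag}(v_\alpha'(y_l))$. By \eqref{theta}, there is $C_1$ such that $|v_\alpha'|\ge\max\{1,\alpha/C_1\}$ for all $\alpha\ge\alpha_-$. Let $\hat H_{lj}=\|\partial_jb_l\|_\infty$ and $A=\sum_{r\ge1}(C_1\hat H)^r$. If $C_1H_1\le\frac12$, then all row and column sums of $A$ are at most $2C_1H_1\le1$. The Neumann series gives
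\[
B:=(\mathrm{D}G)^{-1}=E^{-1}+B',\qquad|B'|\le A,\qquad|B|\le I+A,\qquad\alpha|B|\le C_1(I+A),
\]
with the inequalities understood entrywise. In particular, $G$ is a local diffeomorphism on each cell, so $\mathcal{L}h$ exists. From $\partial_jB=-B(\partial_j\mathrm{D}G)B$ and \eqref{sums}, we obtain
\begin{equation}\label{divB}
\sum_j|\partial_jB_{jl}|\le\sum_j\alpha|B_{jj}|\,|\psi''(y_j)|\,|B_{jl}|+\sum_r|B_{rl}|\sum_{j,m}\alpha|B_{jm}|\,|\partial_r\partial_jb_m|\le C.
\end{equation}
Also $|(1/v_\alpha')'|\le C$, so \eqref{divB} holds with $B'$ in place of $B$.

Let $\chi\in C_c^1$ with $|\chi|\le1$. Since $G$ is continuous, $\chi\circ G$ is Lipschitz. The chain rule and \eqref{parts} yield
\[
\int\mathcal{L}h\,\partial_l\chi=\sum_j\int hB_{jl}\,\partial_j(\chi\circ G)\le V_l(h/E_{ll})+\sum_jV_j(hB'_{jl}).
\]
We apply Lemma \ref{le-product} along lines, with the bounds $p_1,p_2$ for the first term and $A_{jl},A_{jl}$ for the others. Together with \eqref{divB}, this gives
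\[
V_l(\mathcal{L}h)\le(\theta+4C_1H_1)V(h)+C\|h\|_1.
\]
It remains to choose $H_1$ with $4C_1H_1\le\theta_1-\theta$.
\end{proof}

\subsection{Escape from a well}
The influence of the other coordinates may be larger than the exit, so we cannot simply compare with an uncoupled orbit. We use continuity instead: the image of a short segment grows until it has to pass through the exit.

\begin{theorem}\label{th-escape}
After decreasing $H_1$, the following holds. Let $G_0,\dots,G_{k-1}$ be $H_1$-maps with steps in $[\alpha_-,\alpha_*]$, and write $y^{s+1}=G_s(y^s)$. Let $Q$ be a box whose $l$-th side is $[n-\frac12,n+\frac12]$ with $n\in\Z$, and let $0<\kappa<\frac12-\omega$. Suppose that, for each $s$,
\begin{equation}\label{exit}
y\in Q\ \text{ and }\ |y_l-(n+\omega)|\le\kappa\quad\Longrightarrow\quad G_s(y)\notin Q.
\end{equation}
Then every integrable $h\ge0$ satisfies
\[
\int h(y^0)\,1_{\{y^0,\dots,y^k\in Q\}}\,\mathrm{d}y^0\le C\big(\|h\|_1+V(h)\big)\mathrm{e}^{-c\kappa k}.
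\]
The same is true with $n-\omega$ in place of $n+\omega$.
\end{theorem}
\begin{proof}
The last assertion follows by reflection. Set $\varrho=2/(1-\theta_1)$ and $r=1/(\varrho C_0+1)$, and fix an integer $\ell$ with $r\theta_1^{-\ell}\ge1$. All the maps are Lipschitz in $\|\cdot\|_\infty$ with constant $\Lambda=1+\alpha_*(\|\psi'\|_\infty+\gamma_2+1)$. We decrease $H_1$ so that
\[
\alpha_*H_1\Lambda^\ell\le\theta^{-1}-\theta_1^{-1}.
\]

\textbf{Step 1.} Put $\epsilon=\kappa r\Lambda^{-\ell}$. We claim that every closed segment $S$ of length $r$ parallel to $e_l$ contains a subsegment of length $\epsilon$ whose points are each outside $Q$ at some time $s\le\ell+1$.

Let $S_s$ be the image of $S$ at time $s$, and let $J_s$ be its projection on the $l$-th axis. By continuity $J_s$ is a compact interval, and $S_s$ has $\ell^\infty$ diameter at most $\Lambda^sr$. Suppose that $s<\ell$, $|J_s|\ge r$, and $J_s$ misses $\omega+\Z$. Then $J_s$ consists of at most one inner piece $J'$ and one outer piece $J''$. For the step $\alpha$ of $G_s$, we get
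\[
|v_\alpha(J_s)|\ge\max\{|J'|/p_1,\ |J''|/p_2\}\ge|J_s|/\theta.
\]
Therefore
\[
|J_{s+1}|\ge|J_s|/\theta-\alpha_*H_1\Lambda^sr\ge|J_s|/\theta_1.
\]
By the choice of $\ell$, some $J_s$ with $s\le\ell$ contains a point $n'+\omega$ with $n'\in\Z$. Hence $|y^s_l-(n'+\omega)|\le\kappa$ on a subsegment of $S$ of length $\min\{r,\kappa\Lambda^{-\ell}\}\ge\epsilon$. If $n'\ne n$, these points are outside $Q$ at time $s$. If $n'=n$, then by \eqref{exit} they are outside $Q$ at time $s$ or $s+1$. This proves the claim.

\textbf{Step 2.} By \eqref{restrict}, we may assume that $h$ vanishes outside $Q$. Let $Ph$ be the density obtained by applying $\ell+1$ consecutive maps and multiplying by $1_Q$ after each. Lemma \ref{le-LY} and \eqref{restrict} give
\[
V(Ph)\le\theta_1V(h)+C_0\|h\|_1.
\]
Cut each line parallel to $e_l$ into segments $S$ of length $r$. By Step 1, the mass lost from $S$ is at least $\epsilon\operatorname{ess\,inf}_Sh\ge\epsilon(r^{-1}\int_Sh-\Var_Sh)$. Summing and integrating, we get
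\[
\|Ph\|_1\le(1-\epsilon/r)\|h\|_1+\epsilon V(h).
\]
Set $\Phi(h)=\|h\|_1+\varrho\epsilon V(h)$. Since $1+\varrho\theta_1=\varrho-1$ and $\epsilon\le r\le1/\varrho$,
\[
\Phi(Ph)\le(1-\epsilon)\|h\|_1+(1-1/\varrho)\varrho\epsilon V(h)\le(1-\epsilon)\Phi(h).
\]
Iterating over $\lfloor k/(\ell+1)\rfloor$ blocks completes the proof.
\end{proof}

\section{Convergence to the global minimizer}\label{sec5}

We now consider envelopes with a single funnel, whose bottom we place at the origin.

\begin{assumption}\label{ass-funnel}
We have $F(x)=\frac\mu2\|x\|^2+R(x)$, where $\mu\in(0,\gamma_2)$ and
\[
\|\nabla R(x)\|_\infty\le\tfrac\mu4\|x\|_\infty\quad\text{for all }x.
\]
The number $\alpha_-=\alpha_*M/(M+2\mu)$ satisfies $(\alpha_-\gamma_1-2)\alpha_-(\gamma_2-\mu)>1$. The density $\rho$ is supported in $[-R_0,R_0]^d$.
\end{assumption}

The condition on $\alpha_-$ holds for all small $\mu$. Along the gradient flow of $F$, the norm $\|x\|_\infty$ decays at rate at least $3\mu/4$. Hence $x^*=0$ is the unique global minimizer of both $F$ and $f$.

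\begin{theorem}\label{th-global}
There is $H_0>0$, depending only on $\varphi,\sigma,\mu$, and there are $c,C>0$, depending also on $R_0,V_0$, with the following property. Suppose that Assumptions \ref{ass-ripple}--\ref{ass-funnel} hold, that $H(R)\le H_0$, and that
\[
\alpha_*\le\alpha_0\le1/\mu,\qquad\lambda\le\epsilon_0:=\frac{c}{N^3(1+\beta d)^2}.
\]
Then there is a deterministic $K\le CT$ such that Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\mathbb{P}\Big(\max_{i\in[N]}\|x^{i,K}-x^*\|_\infty\le\sigma+\mathrm{e}^{-cT}\Big)\ge1-CNd\,\mathrm{e}^{-cT}-CdT\,\mathrm{e}^{-\epsilon_0^2/(2\delta^2)}.
\end{equation}
If $N=1$, the condition on $\lambda$ and the last term can be omitted, and the error bound holds for all $k\ge K$ on the same event. For small $\mu$, the number $H_0$ can be chosen independently of $\mu$.
\end{theorem}
\begin{proof}
Take $H_0=H_1/2$, with $H_1$ from Section \ref{sec4}. For all small $\mu$, one fixed pair $(\alpha_-,\theta)$, with a smaller $\alpha_-$, can be used in \eqref{theta}. This gives the last assertion.

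Put $L=\|\psi'\|_\infty+\mu$, so that $1/L<\alpha_-$. Let $K$ be the first index with $\alpha_K<1/(4L)$. Then $K\le CT$. Outside an event of probability $2dK\mathrm{e}^{-\epsilon_0^2/(2\delta^2)}$, we have $|\lambda+\eta^k_l|\le2\epsilon_0$ for all $k<K$ and $l\in[d]$. We fix such a realization of the noise, which leaves the initial law unchanged. If $N=1$, the consensus term vanishes and this restriction is not needed.

\textbf{Step 1: the swarm as one coupled system.} Let $Y=(y^1,\dots,y^N)\in\R^{Nd}$ and $\mathcal{B}_n=\{\|Y\|_\infty\le n+\frac12\}$. Fix the integer $n_0=\lceil\max\{R_0,2M/\mu\}\rceil$. Let $\Pi$ project every coordinate onto $[-n_0-1-\omega,\,n_0+1+\omega]$. Define
\[
\Gamma_{i,l}(Y)=y^i_l-\sum_jw_jy^j_l,\qquad b^k_{i,l}(Y)=b^R_l(y^i)+\frac{\lambda+\eta^k_l}{\alpha_k}\,\Gamma_{i,l}(\Pi Y),
\]
where the weights $w_j$ are proportional to $\mathrm{e}^{-\beta f(x^j)}$ and sum to one. On $\mathcal{B}_{n_0}$, iteration $k$ of the algorithm is the map $G_k$ with components $v_{\alpha_k}(y^i_l)-\alpha_kb^k_{i,l}(Y)$.

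The function $\Gamma\circ\Pi$ is continuous, and it is $C^2$ on closed cells. On the range of $\Pi$, we have $|\partial_mf|\le C$ and $|\partial_m\partial_{m'}f|\le f_{mm'}$, for numbers $f_{mm'}$ with $\sum_{m'}f_{mm'}\le C$. Differentiating the weights gives
\begin{align*}
|\partial_{(j,m)}\Gamma_{i,l}|&\le1_{m=l}+CN\beta,\\
|\partial_{(j,m)}\partial_{(j',m')}\Gamma_{i,l}|&\le C\beta(1_{m=l}+1_{m'=l})+CN(\beta^2+\beta f_{mm'}).
\end{align*}
Thus each of the three sums in \eqref{sums} for $\Gamma\circ\Pi$ is at most $CN^3(1+\beta d)^2$. Moreover, $\|\Gamma(\Pi Y)\|_\infty\le2\min\{\|Y\|_\infty,n_0+2\}$. If the constant in $\epsilon_0$ is small enough, then $G_k$ is an $H_1$-map whenever $\alpha_k\ge\alpha_-$, and for all $k<K$,
\begin{equation}\label{bsize}
\|b^k(Y)\|_\infty\le\frac\mu4\Big(\|Y\|_\infty+\frac\sigma2\Big)+\mu\min\Big\{\frac1{40},\frac{\|Y\|_\infty}4\Big\}.
\end{equation}
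On $\mathcal{B}_{n_0}$, this implies $M+\|b^k\|_\infty\le\mu(n_0+\frac12)$. Since $\alpha_k\mu\le1$, the box $\mathcal{B}_{n_0}$ is invariant. It contains $Y^0$, so $Y^{k+1}=G_k(Y^k)$ for all $k<K$.

The initial density $h_0=\rho^{\otimes N}$ satisfies $V(h_0)\le V_0$. By Lemma \ref{le-LY}, the density $h_k$ of $Y^k$ satisfies $V(h_k)\le\max\{V_0,C_0\}$ as long as $\alpha_k\ge\alpha_-$.

\textbf{Step 2: the critical range.} Consider the steps of the form
\begin{equation}\label{window}
\alpha=\frac{\alpha_*M}{M+(\omega+s)\mu},\qquad s\in[0.49,0.51].
\end{equation}
They lie in $[\alpha_-,\alpha_*]$, and $\alpha_k$ has this form for at least $cT-1$ consecutive indices. For $j\in\Z$, \eqref{critical} gives
\begin{align}
v_\alpha(j+\tfrac12)&=j+\tfrac12-\alpha\mu(j+\tfrac12),\notag\\
v_\alpha(j-\omega)&=j+\tfrac12-\alpha\mu(j+s),\label{values}\\
v_\alpha(j+\omega)&=j-\tfrac12-\alpha\mu(j-s).\notag
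\end{align}
The local maxima of $v_\alpha$ are at the points $j-\omega$, and their values are nondecreasing in $j$. Hence
\[
v_\alpha(t)\le j+\tfrac12-\alpha\mu(j+0.49)\qquad\text{for all }t\le j+\tfrac12.
\]
Let $Y\in\mathcal{B}_n$ with $1\le n\le n_0$. By \eqref{bsize}, $\|b^k(Y)\|_\infty\le\mu(n/4+0.2125)\le\mu(n-0.53)$. Therefore, for $j\in\{n-1,n\}$, a coordinate that is at most $j+\frac12$ remains so after the step. By symmetry, a coordinate that is at least $-j-\frac12$ remains so. In particular, $\mathcal{B}_n$ and $\mathcal{B}_{n-1}$ are invariant.

Next, if a coordinate of $Y$ lies within $\kappa$ of $n+\omega$, the last line of \eqref{values} shows that its new value is at most
\[
n-\tfrac12-0.02\,\alpha\mu+\Lambda\kappa.
\]
This is less than $n-\frac12$ for a small constant $\kappa>0$. The symmetric statement holds near $-n-\omega$.

Suppose that $Y^k\in\mathcal{B}_n$ but $Y^{k+m}\notin\mathcal{B}_{n-1}$, where all the steps in between have the form \eqref{window}. Then the orbit has stayed in $\mathcal{B}_n$, and one coordinate has stayed throughout in one of the two intervals $\pm[n-\frac12,n+\frac12]$. By Theorem \ref{th-escape} and a union bound, this has probability at most $CNd\,\mathrm{e}^{-cm}$. We divide the critical range into $n_0$ blocks and apply this bound for $n=n_0,\dots,1$. With probability at least $1-CNd\,\mathrm{e}^{-cT}$, the swarm is in $\mathcal{B}_0$ at the end of the range. If $T$ is too small for this division, the bound is trivial for large $C$.

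\textbf{Step 3: the last well.} Step 2 shows that $\mathcal{B}_0$ is invariant under a step of the form \eqref{window} with any perturbation satisfying \eqref{bsize}. Since $\mathcal{B}_0$ is convex, it is also invariant under shorter steps. If $\alpha\le1/L$ and $|t|\le\frac12$, then $0\le\psi(t)/t\le L-\mu$ gives $|v_\alpha(t)|\le(1-\alpha\mu)|t|$. Thus, for $k<K$ with $\alpha_k\le1/L$, \eqref{bsize} yields
\[
\|Y^{k+1}\|_\infty-\frac\sigma4\le\Big(1-\frac{\alpha_k\mu}2\Big)\Big(\|Y^k\|_\infty-\frac\sigma4\Big).
\]
The first of these steps is at least $1/(2L)$, so their sum is at least $T/(4L)$. Hence $\|Y^K\|_\infty\le\sigma/4+\mathrm{e}^{-cT}$, and \eqref{main} follows from $x=y-\frac\sigma2\one$. If $N=1$, the recursion holds for all later $k$ as well.
\end{proof}

\begin{remark}
For small $\mu$, Theorem \ref{th-global} covers every quadratic envelope $\frac\mu2x^\top(I_d+A)x$ in which $A$ is symmetric with absolute row sums at most $\frac14$. In \cite{Wei}, the Rastrigin function is divided by $d$, and the weight parameter in that normalization is our $\beta d$. For fixed $N$ and $\beta d$, the theorem allows a constant $\lambda$ and a noise level $\delta$ of order $(\log d)^{-1/2}$.
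\end{remark}

The next function is the Rastrigin function with its cosine replaced by parabolic arcs of the same height. It has $79^d$ strict local minimizers.

\begin{corollary}\label{co-rastrigin}
Let $f(x)=\sum_{l=1}^d\big(x_l^2+80\{x_l\}(1-\{x_l\})\big)$, let $\sigma\in(0,\frac14]$, and let $x^0$ be uniform on $[2,6]^d$. Suppose that $p\in(0,\frac12)$ and
\[
\frac{1+\sigma}{160(1-\sigma)}\le\alpha_0\le\frac12,\qquad T=C\log(d/p),
\]
with $C$ large enough depending only on $\sigma$. Then, with probability at least $1-p$, iteration \eqref{gd} satisfies $\lfloor x^k\rceil=x^*$ for all $k\ge K$, where $K=\mathcal{O}(\log(d/p))$. Reaching $x^K$ takes $\mathcal{O}(d\log(d/p))$ function values.
\end{corollary}
\begin{proof}
Divide $f$ by $80$ and multiply the steps by $80$. This gives Remark \ref{re-examples}$(i)$ with $\mu=1/40$ and $R=0$. We have $\alpha_-\ge\frac{15}{16}\alpha_*$, $\alpha_*\gamma_1\ge5$ and $\alpha_*\ge\frac12$. Hence $(\alpha_-\gamma_1-2)\alpha_-(\gamma_2-\mu)>2$, and Theorem \ref{th-global} applies.
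\end{proof}

\section{Convergence for a general envelope}\label{sec6}

In this section, we drop the funnel condition and study \eqref{gd}. We use Section \ref{sec4} with $\mu=0$ and a fixed $\alpha_-$, so all constants depend only on $\varphi$ and $\sigma$. Let $H>0$ satisfy $H\ge H(F)$. In the shifted variable, the iteration reads
\[
y^{k+1}_l=y^k_l-\alpha_k\big(\psi(y^k_l)+\tau^k_l\big),\qquad\tau^k_l=b^F_l(y^k).
\]
We call $\tau^k_l$ the \emph{tilt}. For $\vartheta\ge0$, define
\begin{equation}\label{adef}
a(\vartheta)=\frac{1/2+\omega-\vartheta/\gamma_2}{M+\vartheta}.
\end{equation}
This function is decreasing, with $a(0)=\alpha_*$ and $a'(0)<0$. Fix $\vartheta_0>0$ such that $\vartheta_0\le\gamma_2(\frac12-\omega)$ and $a(\vartheta_0)\ge\alpha_-$. The first lemma says that, for steps below $a(\vartheta)$, leaving a well requires a tilt larger than $\vartheta$.

\begin{lemma}\label{le-barrier}
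Let $0\le\vartheta\le\vartheta_0$, $0\le\alpha\le a(\vartheta)$ and $n\in\Z$. The map $t\mapsto t-\alpha(\psi(t)+\tau)$ preserves $[n-\frac12+\vartheta/\gamma_2,\infty)$ if $\tau\le\vartheta$. It preserves $(-\infty,n+\frac12-\vartheta/\gamma_2]$ if $\tau\ge-\vartheta$.
\end{lemma}
\begin{proof}
By symmetry and convexity, it suffices to prove the first claim for $\alpha=a(\vartheta)$. If $n-\frac12+\vartheta/\gamma_2\le t\le n-\omega$, then $\psi(t)\le-\vartheta$, so $t$ does not decrease. If $t\ge n+\omega$, its image is at least
\[
n+\omega-\alpha(M+\vartheta)=n-\tfrac12+\vartheta/\gamma_2.
\]
On $[n-\omega,n+\omega]$ the map is decreasing, so the same bound holds there.
\end{proof}

The values $f(x^k)$ oscillate strongly, so we measure progress on the lattice. Given a starting time $k_0$, define \emph{labels} $z^k\in\Z^d$ as follows. Set $z^{k_0}=\lfloor y^{k_0}\rceil$, and let $z^{k+1}_l$ be the integer in $(y^{k+1}_l-1,\,y^{k+1}_l+1)$ nearest to $z^k_l$. Then $\|y^k-z^k\|_\infty<1$. Immediately after a label decreases we have $y_l\le z_l$, and immediately after it increases we have $y_l\ge z_l$.

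\begin{lemma}\label{le-descent}
Let Assumption \ref{ass-envelope} hold, let $H$ be small enough, and suppose that $\alpha_k\le a(5H)$ for all $k\ge k_0$. Then, for every orbit and every $k\ge k_0$,
\[
F(z^k)+H\sum_{s=k_0}^{k-1}\|z^{s+1}-z^s\|_1\le F(z^{k_0})+5dH.
\]
\end{lemma}
\begin{proof}
Let $S$ be the sum in the statement, and put $u^s=\nabla F(z^s)$. Then
\begin{equation}\label{tiltvar}
|u^s_l-\tau^s_l|\le2H,\qquad\sum_{s=k_0}^{k-1}\|u^{s+1}-u^s\|_1\le HS.
\end{equation}
Since $\nabla F$ is $H$-Lipschitz in the Euclidean norm, $F(z^{s+1})-F(z^s)\le\sum_lE^s_l$, where
\[
E^s_l=u^s_l(z^{s+1}_l-z^s_l)+\tfrac H2(z^{s+1}_l-z^s_l)^2.
\]
We estimate $E^s_l$ when the label decreases from $n$ to $n-j$. Increases are symmetric.

\textbf{Case 1}: $j\ge2$. The coordinate has moved by more than $j-1$. Thus $\alpha_*\tau^s_l>j-\frac32-\omega$, and $\tau^s_l\ge cj$. For small $H$, it follows that
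\[
E^s_l\le-j\big(cj-2H-\tfrac H2j\big)\le-\tfrac52Hj.
\]

\textbf{Case 2}: $j=1$, and this label last changed at a step $s'<s$. At time $s'$ or $s'+1$ the coordinate was at least $n$, and at time $s+1$ it is at most $n-1$. By Lemma \ref{le-barrier}, its tilt exceeded $5H$ at some time in $[s',s]$. By \eqref{tiltvar},
\begin{equation}\label{charge}
E^s_l\le-\tfrac52H+\sum_{t=s'}^{s-1}|u^{t+1}_l-u^t_l|.
\end{equation}

\textbf{Case 3}: $j=1$, and this label has not changed before. Then $y^{k_0}_l\ge n-\frac12$. By Lemma \ref{le-barrier} with $\vartheta=0$, the tilt was positive at some time in $[k_0,s]$. Hence \eqref{charge} holds with $s'=k_0$ and an extra term $5H$.

Case 3 occurs at most once for each $l$. For each $l$, the ranges of summation in \eqref{charge} are disjoint. Summing over $s$ and $l$ and using \eqref{tiltvar}, we obtain
\[
F(z^k)-F(z^{k_0})\le-\tfrac52HS+HS+5dH.\qedhere
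\]
\end{proof}

The next assumption keeps $F$ bounded along the orbit while the steps are large. For a suitable $\Delta$, it holds for every bounded envelope. If $\rho$ has bounded support, it also holds for every envelope with $\|\nabla F(x)\|\to\infty$ as $\|x\|\to\infty$.

\begin{assumption}\label{ass-confine}
There is $\Delta\ge d/H$ such that $F-F_*\le\Delta$ on the support of $\rho$, and $\|\nabla F(x)\|^2\ge(M+1)^2d$ whenever $F(x)-F_*>\Delta$.
\end{assumption}

\begin{theorem}\label{th-general}
There are $H_0,C>0$, depending only on $\varphi$ and $\sigma$, with the following property. Suppose that Assumptions \ref{ass-ripple}--\ref{ass-initial} and \ref{ass-confine} hold with $H(F)\le H\le H_0$. Let $p\in(0,1)$, and let
\[
\alpha_*\le\alpha_0\le1/H,\qquad T\ge CH^{-3}\Delta\log(V_0\Delta/p).
\]
Then, with probability at least $1-p$, there is $k_1\le CT\log(1/H)$ such that iteration \eqref{gd} satisfies:
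\begin{itemize}
\item[$(i)$] $\|\nabla F(x^{k_1})\|_\infty\le CH$;
\item[$(ii)$] for every $k\ge k_1$, there is $z\in\Z^d$ with $\|z-y^k\|_\infty<1$ and $f(z)\le F(x^{k_1})+CdH$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: the labels change rarely.} Write $g=\nabla F+e$, so that $\|e\|^2\le(M+1)^2d$. Since $\alpha_kH\le1$,
\[
F(x^{k+1})\le F(x^k)-\frac{\alpha_k}2\|\nabla F(x^k)\|^2+\frac{\alpha_k}2(M+1)^2d.
\]
By Assumption \ref{ass-confine} and induction, $F(x^k)-F_*\le\Delta+(M+1)^2d/(2H)\le C\Delta$ for all $k$. The standard inequality $\|\nabla F\|^2\le2H(F-F_*)$ also gives
\begin{equation}\label{near}
F(x')-F_*\le2(F(x)-F_*)+dH\qquad\text{whenever }\|x'-x\|_\infty\le1.
\end{equation}
Let $k_0$ be the first index with $\alpha_{k_0}\le a(5H)$, and start the labels at $k_0$. By \eqref{near} and Lemma \ref{le-descent}, there is a deterministic integer $S_0\le C\Delta/H$ such that the label vector changes at fewer than $S_0$ steps.

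Put $m=\lceil C_2H^{-1}\log(V_0\Delta/p)\rceil$, with $C_2$ chosen below. There are at least $cHT-1$ indices with $\alpha_k\in[a(6H),a(5H)]$. By the assumption on $T$, they include the set $W=\{k_0,\dots,k_0+3mS_0\}$. Consequently, on every orbit, the label vector is constant for some $3m+1$ consecutive times in $W$.

\textbf{Step 2: a tilted coordinate cannot wait.} For $k\in W$, Lemma \ref{le-LY} shows that $y^k$ has a density $h_k$ with $V(h_k)\le C_0V_0$. In particular, almost surely no coordinate of $y^k$ is a half-integer. If $k\in W$, $|t-(n+\omega)|\le H$ and $\tau\ge0$, then \eqref{adef} gives
\[
t-\alpha_k(\psi(t)+\tau)\le n-\tfrac12+CH-\alpha_-\tau.
\]
Fix $C_3$ so that the right-hand side is less than $n-\frac12$ whenever $\tau\ge C_3H$.

Call a pair $(z,l)\in\Z^d\times[d]$ \emph{active} if $|\partial_lF(z)|\ge(C_3+3)H$, and set
\[
Q_{z,l}=\{y:\ \|y-z\|_\infty\le2,\ |y_l-z_l|\le\tfrac12\}.
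\]
For an active pair, the tilt $b^F_l$ has constant sign and modulus at least $C_3H$ on $Q_{z,l}$. Hence Theorem \ref{th-escape} applies to this box with $\kappa=H$. We apply it to the density $h_k1_{U_z}$, where $U_z=z+(-\frac12,\frac12)^d$. By \eqref{trace},
\[
\sum_zV(h_k1_{U_z})\le\sum_j\sum_zV_j(h_k1_{U_z})\le2d\big(V(h_k)+1\big).
\]
Let $\mathcal{E}$ be the event that, for some $k$ with $k,k+m\in W$ and some active pair $(z,l)$, we have $y^k\in U_z$ and $y^k,\dots,y^{k+m}\in Q_{z,l}$. Summing over $z$, $l$ and $k$ gives
\[
\mathbb{P}(\mathcal{E})\le CmS_0d^2V_0\,\mathrm{e}^{-cHm}.
\]
Since $d\le\Delta$ and $1/H\le\Delta$, this is at most $p$ for a large enough constant $C_2$.

\textbf{Step 3: conclusion.} Suppose that $\mathcal{E}$ does not occur. Let the label vector equal $\bar z$ at the times $k_1,\dots,k_1+3m$ in $W$. We claim that $\|\nabla F(\bar z)\|_\infty\le(C_3+4)H$.

Otherwise, say, $\partial_lF(\bar z)>(C_3+4)H$. Then $\tau^k_l>0$ at these times. By Lemma \ref{le-barrier} with $\vartheta=0$, the integers $\lfloor y^k_l\rceil$ are nonincreasing. They take at most three values, so they are constant at some times $k,\dots,k+m$ of the block. Put $z=\lfloor y^k\rceil$. Then $\|z-\bar z\|_\infty\le1$, the pair $(z,l)$ is active, and $y^k,\dots,y^{k+m}\in Q_{z,l}$. This means that $\mathcal{E}$ occurs, a contradiction.

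The claim gives $(i)$, because $\|x^{k_1}-\bar z\|_\infty\le2$. The bound on $k_1$ follows from $\alpha_{k_1}\ge\alpha_-$. By $(i)$, we have $F(\lfloor y^{k_1}\rceil)\le F(x^{k_1})+CdH$. Restarting the labels at $k_1$ and applying Lemma \ref{le-descent} gives $(ii)$, since $f=F$ on $\Z^d$.
\end{proof}

\begin{corollary}\label{co-PL}
In the setting of Theorem \ref{th-general}, suppose that $F$ satisfies the Polyak--{\L}ojasiewicz inequality $\|\nabla F\|^2\ge2\nu(F-F_*)$ with $0<\nu\le H$. Then any $\Delta\ge(M+1)^2d/\nu$ that bounds $F-F_*$ on the support of $\rho$ is admissible. With probability at least $1-p$,
\[
f(\lfloor y^k\rceil)-\inf f\le CdH^2/\nu\qquad\text{for all }k\ge k_1.
\]
\end{corollary}
\begin{proof}
The first assertion is immediate. By $(i)$, $F(x^{k_1})-F_*\le CdH^2/\nu$. Now use $(ii)$, \eqref{near} and $\inf f\ge F_*$.
\end{proof}

\begin{remark}
The order $H$ cannot be improved on the lattice: for $F(x)=\frac H2\|x-\frac12\one\|^2$, every $z\in\Z^d$ has $\|\nabla F(z)\|_\infty\ge H/2$. The smallness of $H$ only asks that the ripple be fine. Indeed, the multiscale objective $F_0(u)+\varepsilon\sum_l\varphi(u_l/\varepsilon)$, of the type considered in \cite{Kong}, reduces to \eqref{problem} with $F(x)=F_0(\varepsilon x)/\varepsilon$ and $H=\varepsilon H(F_0)$. With difference interval $\sigma\varepsilon$, the critical step is $\alpha_*\varepsilon$. Theorem \ref{th-general} then gives $\|\nabla F_0\|_\infty=\mathcal{O}(\varepsilon)$. Corollary \ref{co-PL} gives an optimality gap $\mathcal{O}(d\varepsilon^2)$, far below the height of the ripple, which is of order $d\varepsilon$.
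\end{remark}

\section{Necessity of the large gradient step}\label{sec7}

We first show that the threshold $\alpha_*$ is sharp.

\begin{proposition}\label{pr-small}
Let Assumption \ref{ass-envelope} hold, let $0<\vartheta\le\vartheta_0$, and let $\alpha_k\in[0,a(\vartheta)]$ be arbitrary. If $\|\nabla F(x^0)\|_\infty\le\vartheta-2H(F)$, then iteration \eqref{gd} satisfies $\|x^k-x^0\|_\infty\le\frac32$ for all $k$.
\end{proposition}
\begin{proof}
The box with sides $[\lfloor y^0_l\rfloor-\frac12+\vartheta/\gamma_2,\ \lceil y^0_l\rceil+\frac12-\vartheta/\gamma_2]$ contains $y^0$ and lies within distance $\frac32$ of it. On this box,
\[
|b^F_l|\le\|\nabla F(x^0)\|_\infty+(\tfrac32+\sigma)H(F)\le\vartheta.
\]
It is therefore invariant by Lemma \ref{le-barrier}.
\end{proof}

Thus, for any fixed $\alpha_0<\alpha_*$, the iteration can stop where $\|\nabla F\|_\infty$ is of order one, however small $H$ is and however slow the cooling. For $\alpha_0\ge\alpha_*$, Theorem \ref{th-general} gives $\mathcal{O}(H)$. Likewise, for $F=\frac\mu2\|x\|^2$ with small $\mu$ and $x^0\in[2,6]^d$, the minimizer is never approached if $\alpha_0\le a(8\mu)=\alpha_*-\mathcal{O}(\mu)$.

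Next, we remove the gradient step.

\begin{proposition}\label{pr-vanilla}
Let $\alpha_k\equiv0$, $0<\delta\le\frac14$ and $\delta^2\le\lambda\le\frac14$, and let all particles start in $[2,6]^d$. Put $j=\lceil\delta^{-1}\log(32/\delta)\rceil$. Then, for every $f$, $N$ and $\beta$,
\[
\mathbb{P}\big(\|x^{i,k}\|_\infty<1\text{ for some }i,k\big)\le\exp\big(-\tfrac12\,8^{-j}d\big).
\]
\end{proposition}
\begin{proof}
Fix $l$, and let $I_k$ be the smallest interval containing the $l$-th coordinates of all particles. The noise is common, so $|I_{k+1}|=|1-\lambda-\eta^k_l|\,|I_k|$. Each of these coordinates moves by at most $|\lambda+\eta^k_l|\,|I_k|$, and $I_{k+1}\subset I_k$ if $\lambda+\eta^k_l\in[0,1]$. Let $\mathcal{E}_l$ be the event that $\eta^k_l\in[\delta,2\delta]$ for all $k<j$, and that
\[
\sum_{k\ge j}|\lambda+\eta^k_l|\prod_{s=j}^{k-1}|1-\lambda-\eta^s_l|\le\frac8\delta.
\]
We have $\mathbb{E}|1-\lambda-\eta^k_l|\le\sqrt{(1-\lambda)^2+\delta^2}\le1-3\lambda/8$. The sum therefore has expectation at most $8(\lambda+\delta)/(3\lambda)\le4/\delta$. By independence and Markov's inequality, $\mathbb{P}(\mathcal{E}_l)\ge\frac128^{-j}$.

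On $\mathcal{E}_l$, we have $I_k\subset[2,6]$ for $k\le j$ and $|I_j|\le4\mathrm{e}^{-\delta j}\le\delta/8$. Hence all $l$-th coordinates remain at least $1$ forever. The events $\mathcal{E}_1,\dots,\mathcal{E}_d$ are independent, which proves the bound.
\end{proof}

Fix $N$ and $\beta d$, and take $\delta=\epsilon_0/(2\sqrt{\log d})$ and $\lambda=\delta^2$. From the uniform distribution on $[2,6]^d$, Theorem \ref{th-global} shows that ESCBO succeeds in $\mathcal{O}(\log d)$ iterations with probability tending to one. With the same $\lambda$ and $\delta$, and with any number of particles and iterations, vanilla-CBO succeeds with probability at most $\exp(-d^{1-o(1)})$.

\begin{remark}\label{re-smooth}
The corner of $\psi$ at its maximum is needed in Theorem \ref{th-general}. Suppose instead that $\psi$ is $C^1$ and increases strictly on $[-\omega,\omega]$ to its maximum $M$, as it does for a cosine ripple. Given any $\alpha_0$, choose $t_0\in(0,\omega)$ with $\psi(t_0)>M/2$ and $0<\psi'(t_0)<1/(2\alpha_0)$. For $H<1/(2\alpha_0)$, take
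\[
F(x)=\tfrac H2\big\|x-(t_0+\psi(t_0)/H)\one\big\|^2.
\]
Then $g$ vanishes at $y=t_0\one$, and on a small cube centered there each $g_l$ has slope in $(0,1/\alpha_0)$. This cube is invariant for all steps up to $\alpha_0$, and $\|\nabla F\|_\infty\ge M/2$ on it. So the conclusion fails for the uniform distribution on the cube, however small $H$ is.
\end{remark}

\section{Conclusion}\label{sec8}

In this paper, we have shown that the approximated gradient step of ESCBO performs a global search on rippled nonsmooth objectives when its step size decays slowly through an explicit critical value. On single-funnel objectives it finds the global minimizer in logarithmically many iterations. On general envelopes it passes the local minimizers created by the ripple and reaches an approximate stationary point of the envelope. Neither noise nor separability is required, and both conclusions fail for subcritical steps.

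Three questions remain open. The first is whether Theorem \ref{th-global} holds for the smooth Rastrigin function, whose gradient map has critical points and is not covered by Lemma \ref{le-LY}. The second is whether the smallness of $\lambda$ and $\delta$ can be made independent of $\beta$. The third is whether the consensus step can choose among several funnels more efficiently than independent restarts; our results give no guarantee of global optimality in that case.

\end{document}
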